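\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\Rbar}{\bar{\mathbf R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Mix}{\operatorname{Mix}}

\title{Learning-to-learn piecewise-Lipschitz functions\\that are dispersed in unknown coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for meta-learning piecewise-Lipschitz losses assume that the discontinuities are dispersed in coordinates known to the learner. We ask whether the coordinates can be meta-learned too. Suppose that $T$ tasks of $m$ rounds become $\beta$-dispersed after a common unknown map into $[0,1]^d$. A single task can then force linear regret, but we show that the minimax task-averaged regret is $\Theta(\sqrt m+m^{1-\beta}+mT^{-1/(d+1)})$, with no assumption on the task optima. An exponential forecaster initialized at past optima nearly attains this rate and adapts to the task-similarity in all coordinate systems at once. If dispersion comes from smoothing each round, the minimax rate is $\tilde\Theta(\sqrt m+m(mT)^{-1/(d+1)})$, and learning an initialization and step-size is polynomially suboptimal. These lower bounds hold even when the unknown map is a homeomorphism of the cube. For smoothed losses we also determine the rate, up to logarithmic factors, when the cube is replaced by an arbitrary metric space.
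\end{abstract}

\section{Introduction}

The cost of a combinatorial algorithm is often a discontinuous function of its parameters. Such functions can be optimized online if they are \emph{dispersed}, meaning that few of them jump within any small ball \cite{bdv}. Balcan, Khodak, Sharma, and Talwalkar \cite{bkst} showed how to meta-learn the initialization and step-size of the exponential forecaster over many dispersed tasks. Their limiting regret per task is $2V\sqrt m+\tilde O(m^{1-\beta})$, where $V$ is small if the task optima cluster and $\beta$ measures dispersion. They treat the second term as beyond the reach of meta-learning, and support this with a lower bound.

However, $\beta$ depends on how the parameters are written down, while regret does not. A change of variables can squeeze well-spread discontinuities into a tiny interval and make the guarantee vacuous. The forecaster can undo any such change, because its initialization is a measure: we only need to start it from the distribution that is uniform in the right coordinates. This suggests a question. \emph{If the tasks are dispersed in some common coordinates, can a meta-learner do as well as if it knew them, and how many tasks does it need?}

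We answer this without restricting the change of variables. Table~\ref{tab} gives the rates in two settings.

{\bf Dispersed tasks.} Here we assume only that each task is dispersed in the unknown coordinates. Learning the tasks separately can cost $\Omega(m)$ on each, while the minimax task-averaged regret is $\Theta(\sqrt m+m^{1-\beta}+mT^{-1/(d+1)})$. Thus multiple tasks make an unlearnable problem learnable, even if their optima are unrelated. For comparison, in known coordinates $V^2=O(d\log m)$ always holds, so for $\beta\le1/2$, which covers the algorithm design guarantees of \cite{bkst}, task-similarity can improve the dependence on $m$ only by a logarithmic factor.

{\bf Smoothed losses.} In applications, dispersion is usually proved by showing that each loss is unlikely to jump in a given small set. Every round then carries information about the coordinates, and an optimal learner must use it during the task. Up to logarithmic factors, regret $\sqrt m$ takes $m^{(d+1)/2}$ tasks under $\frac12$-dispersion alone. Under smoothing it takes $m^{d/2}$ tasks if we learn only the initialization and step-size, and $m^{(d-1)/2}$ tasks for the best algorithm.

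\begin{table}[h]
\centering
\caption{Minimax task-averaged regret in unknown $d$-dimensional coordinates. The lower left entry is tight up to constants and the others up to logarithmic factors. The terms not involving $T$ are necessary even in known coordinates.}\label{tab}
\begin{tabular}{lcc}
\toprule
Meta-learner & Dispersed tasks & Smoothed losses\\
\midrule
Initialization and step-size & $\sqrt m+m^{1-\beta}+mT^{-1/(d+1)}$ & $\sqrt m+mT^{-1/d}$\\
Unrestricted & $\sqrt m+m^{1-\beta}+mT^{-1/(d+1)}$ & $\sqrt m+m(mT)^{-1/(d+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Online algorithm configuration has been studied under smoothing \cite{gr,ck} and dispersion \cite{bdv,bdp,bds,bns}, in a given parametrization. The meta-learner of \cite{bkst} follows the regret-upper-bound approach of \cite{kbt} and relies on Euclidean balls and volumes. For finite action sets, priors have been learned across tasks in \cite{ma,bandit}; the latter initializes at the average of past estimated optima, and reusing past solutions goes back at least to \cite{bw}. Our unknown map can also be viewed as a shared representation. Bounds for aggregating representations \cite{amp} depend on the size of their class, whereas we allow all maps.

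Two lines of single-task work are closest to ours. The first concerns experts with unknown structure. Gofer et al.\ \cite{gofer} treat experts that form a few clusters. Cohen and Mannor \cite{cm} grow a packing online and get regret $\tilde O(\epsilon N+n+\sqrt{nN})$ over $N$ rounds, where $n$ is the $\epsilon$-covering number of the experts in the supremum norm over rounds. One unit jump separates two actions in that norm, so this bound is typically vacuous for dispersed losses.

The second is smoothed online learning with an unknown base measure \cite{brs,blanchard,cy,vbrs}. Blanchard \cite{blanchard} obtains the near-optimal regret $\tilde O(\sqrt{DN/\sigma})$ for classes of VC dimension $D$ and $\sigma$-smooth instances. Our smoothed setting with $d=T=1$ is an analog of that result for thresholds. In general we assume neither a base measure nor a bound on the complexity of the losses, and for $d\ge2$ the optimal exponent is different.

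We borrow the recursion over dyadic blocks of time from Blanchard's algorithm. Trees of forecasters over a known metric appear in \cite{cggg}, and loss corrections that cancel second-order terms appear in \cite{sl}. Our lower bounds build on the halving adversary \cite{bds,bkst} and on branching experts \cite{gofer}; the additional work is to construct coordinates in which these adversaries are dispersed.

\section{Preliminaries and dispersion in unknown coordinates}

This section fixes notation and restates dispersion and task-similarity relative to an unknown map.

\subsection{Meta-learning setup}

There are $T$ tasks of $m\ge2$ rounds. We number all $N=mT$ rounds consecutively and let $I_t$ be the rounds of task $t$. In round $i$ the learner chooses a distribution $p_i$ on a domain $C$, suffers $\ell_i(p_i)=\E_{\rho\sim p_i}\ell_i(\rho)$, and observes the function $\ell_i:C\to[0,1]$. The losses may be random and dependent, but do not depend on the learner's choices. As in \cite{bkst}, after task $t$ we can obtain a minimizer $\rho_t^\ast$ of $\sum_{i\in I_t}\ell_i$. The {\bf task-averaged regret} is
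\[
\Rbar=\frac1T\sum_{t=1}^T\sum_{i\in I_t}\big(\ell_i(p_i)-\ell_i(\rho_t^\ast)\big).
\]
For an interval $J$ of rounds let $\Delta_J(\rho,\rho')=\sum_{i\in J}|\ell_i(\rho)-\ell_i(\rho')|$. We write $\osc(f,S)=\sup_Sf-\inf_Sf$, with value $0$ if $S$ is empty, and assume that such suprema are measurable. The norm $\|\cdot\|$ and closed balls $\B(x,r)$ are those of $\ell_\infty$. Constants in asymptotic notation may depend on $d$ and on the parameter $\kappa\ge1$ below, and tildes hide powers of $\log N$.

The {\bf exponential forecaster} with initialization $w$ and step-size $\lambda$ plays the distribution proportional to $we^{-\lambda L}$, where $L$ is the cumulative loss so far. Its total loss on $n$ rounds with losses in $[0,1]$ is at most
\begin{equation}\label{eq:hedge}
\frac{\lambda n}8-\frac1\lambda\log\E_{a\sim w}e^{-\lambda L_n(a)},
\end{equation}
where $L_n$ is the final cumulative loss. In particular, it can aggregate $M$ strategies with regret $\sqrt{(n/2)\log M}$ \cite[Theorem~2.2 and its proof]{cbl}. We call a meta-learner {\bf initialization-based} if, as in \cite{bkst}, it chooses a probability measure $w_t$ on $C$ and a step-size $\lambda_t\in(0,1]$ before each task and then runs the forecaster.

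\subsection{Dispersed tasks and smoothed losses}

In both definitions the map $\phi$ is fixed in advance and is not revealed to the learner.

\begin{Def}\label{def:disp}
Let $\beta\in(0,1]$. The tasks are $(\kappa,\beta)$-{\bf dispersed in} $\phi:C\to[0,1]^d$ if for all $t$ and all $\epsilon\ge m^{-\beta}$
\[
\E\,\omega_t(\epsilon)\le\kappa\epsilon m,\qquad\text{where}\quad\omega_t(\epsilon)=\sup\{\Delta_{I_t}(\rho,\rho'):\|\phi(\rho)-\phi(\rho')\|\le\epsilon\}.
\]
\end{Def}

The usual definition \cite[Definition~2.1]{bkst} bounds by $\kappa_0\epsilon m$ the expected largest number of losses that violate $L$-Lipschitzness on a pair of $\epsilon$-close points, with $\kappa_0$ possibly polylogarithmic. If it holds in the coordinates $\phi$, then Definition~\ref{def:disp} holds with $\kappa=\sqrt d(2\kappa_0+L)$. The instances in our lower bound for dispersed tasks satisfy both definitions.

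\begin{Def}\label{def:smooth}
Let $X$ be a metric space. The losses are {\bf smoothed in} $\phi:C\to X$ if for all rounds $i$ and Borel sets $B\subset X$
\[
\E\big[\osc(\ell_i,\phi^{-1}(B))\mid\ell_1,\dots,\ell_{i-1}\big]\le\diam B.
\]
They are $\kappa$-{\bf smoothed} if this holds for $X=[0,1]^d$ with the metric $\kappa\|x-x'\|$.
\end{Def}

For example, independent piecewise-Lipschitz losses are $O(1)$-smoothed if each has a discontinuity in a given $\epsilon$-ball with probability $O(\epsilon)$.

\subsection{Task-similarity}

For a map $\phi:C\to[0,1]^d$ and a radius $r$ define
\[
V_\phi(r)^2=\inf_w\frac1T\sum_{t=1}^T\log\frac1{w(\B(\phi(\rho_t^\ast),r))},
\]
where $w$ ranges over probability measures on $[0,1]^d$. When $\phi$ is the identity and $r=m^{-\beta}$, this is at most the average negative log-overlap $V^2$ of \cite{bkst}, since our balls contain the Euclidean ones. For $r\le1$ the cube splits into $\lceil1/(2r)\rceil^d\le r^{-d}$ cells of side at most $2r$. The uniform measure on their centers shows that $V_\phi(r)^2\le d\log(1/r)$.

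\section{Algorithms for meta-learning dispersed tasks}

We begin with a practical method that adapts to task-similarity. We then remove a logarithmic factor from its worst-case bound and show that the result is optimal.

\subsection{Meta-learning the initialization}

Without $\phi$ we cannot evaluate the log-overlap of an initialization, even after the task ends. The following lemma shows that we do not need to: counting nearby past optima does as well as any measure.

\begin{Lem}\label{lem:count}
Let $x_1,\dots,x_T\in[0,1]^d$ and $n_t=|\{s<t:\|x_s-x_t\|\le2r\}|$. For every probability measure $w$,
\[
\sum_{t=1}^T\log\frac t{n_t+1}\le\sum_{t=1}^T\log\frac1{w(\B(x_t,r))}+\log(eT).
\]
\end{Lem}

We therefore use the {\bf past-optima forecaster}. It initializes the first task arbitrarily and task $t\ge2$ at the uniform distribution on the list $\rho_1^\ast,\dots,\rho_{t-1}^\ast$.

\begin{Thm}\label{thm:init}
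Suppose the tasks are $(\kappa,\beta)$-dispersed in $\phi$. Let $r\in[m^{-\beta},1]$ and $\delta=2\log(eT)/(r^dT)$. The past-optima forecaster with step-size $\lambda$ satisfies
\[
\E\Rbar\le\frac{\lambda m}8+\frac{\E V_\phi(r)^2+\delta}\lambda+2\kappa rm+\frac m{r^dT}.
\]
Aggregating its copies with step-sizes $2^j\sqrt{8/N}$, $0\le j\le\log_2T$, over all $N$ rounds gives
\[
\E\Rbar\le\big(\E V_\phi(r)+2\sqrt\delta\big)\sqrt m+2\kappa rm+\frac m{r^dT}.
\]
\end{Thm}

The aggregated algorithm takes only $m$ and $T$ as input, so its bound holds for all valid $\phi,d,\kappa,\beta$, and $r$ at once. With $r=m^{-\beta}$ it reads $\E V_\phi(m^{-\beta})\sqrt m+2\kappa m^{1-\beta}+o_T(1)$. Up to constants this is the limiting guarantee of \cite{bkst}, with both terms evaluated in the best coordinates.

For a worst-case bound take $r=\max\{m^{-\beta},T^{-1/(d+1)}\}$ and $\lambda=\sqrt{(\log m)/m}$. Then $1/(r^dT)\le T^{-1/(d+1)}$ and $\delta=O(1)$, so an initialization-based method attains
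\begin{equation}\label{eq:worst}
\E\Rbar=O\big(\sqrt{m\log m}+m^{1-\beta}+mT^{-1/(d+1)}\big).
\end{equation}

\subsection{Aggregating around an anchor}

Our remaining algorithms combine strategies in a hierarchy. For this we need a way to aggregate that is cheap whenever the best strategy stays close to a given point $s\in C$, which we call the anchor. For a strategy $p=(p_i)_{i\in J}$ define the penalized loss
\[
F_J(p;s,\theta)=\sum_{i\in J}\E_{\rho\sim p_i}\big[\ell_i(\rho)+\theta|\ell_i(\rho)-\ell_i(s)|\big].
\]
Given finitely many strategies $p^a$, $a\in A$, and $\theta\in(0,\frac12]$, let
\[
u_i(a)=\E_{\rho\sim p_i^a}|\ell_i(\rho)-\ell_i(s)|,\qquad x_i(a)=\ell_i(p_i^a)-\ell_i(s)+2\theta u_i(a).
\]
The strategy $\Mix(A,s,\theta)$ plays $\sum_aq_i(a)p_i^a$, where $q_i(a)\propto\exp(-\frac\theta4\sum_{i'\in J,\,i'<i}x_{i'}(a))$.

\begin{Lem}\label{lem:mix}
For every $a\in A$ and $s'\in C$,
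\[
F_J(\Mix(A,s,\theta);s,\theta)\le F_J(p^a;s',2\theta)+2\theta\Delta_J(s,s')+\frac{4\log|A|}\theta.
\]
\end{Lem}
\begin{proof}
We have $|x_i|\le2u_i\le2$, and so $x_i^2\le4u_i$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the logarithm of the total weight grows in round $i$ by at most $-\frac\theta4\langle q_i,x_i\rangle+\frac{\theta^2}4\langle q_i,u_i\rangle$. The total weight starts at $|A|$ and ends at least at the weight of $a$. Hence
\[
\sum_{i\in J}\langle q_i,x_i-\theta u_i\rangle\le\sum_{i\in J}x_i(a)+\frac{4\log|A|}\theta.
\]
Add $\sum_{i\in J}\ell_i(s)$ to both sides. The left side becomes $F_J(\Mix(A,s,\theta);s,\theta)$ and the sum on the right becomes $F_J(p^a;s,2\theta)$. Moving the anchor from $s$ to $s'$ changes the latter by at most $2\theta\Delta_J(s,s')$.
\end{proof}

The two sides have the same form, with the penalty doubled on the right, so the lemma can be iterated.

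\subsection{The minimax rate}

If we knew which past optimum first landed in each cell of a grid in the unknown coordinates, we could apply Lemma~\ref{lem:mix} along a tree of cells. This information is a short list of task indices. Aggregating over all possible lists, in the spirit of \cite{bps}, gives the following.

\begin{Thm}\label{thm:upper}
There is an algorithm, depending only on $m,T,d$, and $\beta$, such that whenever the tasks are $(\kappa,\beta)$-dispersed in some $\phi:C\to[0,1]^d$,
\[
\E\Rbar\le(4\kappa+13d)\sqrt m+4\kappa m^{1-\beta}+(4\kappa+1)\,mT^{-1/(d+1)}.
\]
\end{Thm}

All three terms are necessary.

\begin{Thm}\label{thm:lower}
Let $C=[0,1]^d$. For all $m,T,\beta$, and every algorithm, there are a homeomorphism $\phi$ of $C$ and i.i.d.\ tasks that are $(1,\beta)$-dispersed in $\phi$ such that
\[
\E\Rbar\ge\tfrac1{32}\max\big\{\sqrt m,\ m^{1-\beta},\ mT^{-1/(d+1)}\big\}.
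\]
\end{Thm}

Taking $T=1$ shows that single-task regret is linear. For $\beta\le1/2$, order $m^{\beta(d+1)}$ tasks are necessary and sufficient to reach the rate $m^{1-\beta}$ of known coordinates. The algorithm of Theorem~\ref{thm:upper} takes exponential time, but by \eqref{eq:worst} the past-optima forecaster is already optimal up to constants for each fixed $\beta<1/2$.

\section{Meta-learning smoothed losses}

Under Definition~\ref{def:smooth}, short blocks of rounds are dispersed as well, so we can treat them as small tasks. This section gives the resulting algorithm and compares it with learning an initialization.

\subsection{An algorithm for every metric space}

We may assume that $m$ is a power of two, by padding each task with zero losses. A {\bf block} is a task or an interval obtained from one by repeated halving. Each block $J$ has a pool $P_J\subset C$ that is fixed before $J$ begins. Its {\bf error} is
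\[
e(J)=\sup_{\rho\in C}\min_{s\in P_J}\Delta_J(\rho,s).
\]
When $J$ ends, Algorithm~\ref{alg} adds a point that the pool approximated badly and passes the pool to the next block of the same length. This resembles farthest-first traversal \cite{gonzalez}, with a new distance at every step.

\begin{algorithm}[h]
\caption{Meta-learning with growing pools}\label{alg}
\begin{algorithmic}[1]
\STATE For each length $1,2,4,\dots,m$, let the first block of that length have an arbitrary one-point pool.
\STATE When a block $J$ ends, find $z_J\in C$ with $\min_{s\in P_J}\Delta_J(z_J,s)\ge e(J)/2$. The next block of the same length, possibly in the next task, has pool $P_J\cup\{z_J\}$.
\STATE For $b\in\{1,2,4,\dots,m\}$, a block $J$ with $|J|\ge b$, and $s\in P_J$, define a strategy $A_b(J,s)$ on $J$:
\STATE \quad if $|J|=b$, it plays $s$;
\STATE \quad otherwise, on each half $J'$ of $J$ it plays $\Mix(\{A_b(J',s'):s'\in P_{J'}\},s,b/|J|)$.
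\STATE On task $t$, aggregate the strategies $A_b(I_t,s)$ over all $b$ and $s\in P_{I_t}$ by the exponential forecaster.
\end{algorithmic}
\end{algorithm}

The algorithm makes no reference to $X$ or $\phi$. It runs in time polynomial in $N$, apart from one search for $z_J$ per block. For piecewise-constant losses that search is a scan over the pieces.

To state the guarantee, let $\epsilon_k$ be the infimum of all $\epsilon$ such that $k$ sets of diameter at most $\epsilon$ cover $X$, truncated at $1$. Define
\[
\Gamma_N(X)=\max_{k\ge1}\min\big\{N\epsilon_k,\sqrt{Nk\epsilon_k}\big\}.
\]
The maximum is attained at some $k\le N$, and padding at most doubles it.

\begin{Thm}\label{thm:metric}
Let $X$ be a metric space. If the losses are smoothed in some $\phi:C\to X$, then Algorithm~\ref{alg} satisfies
\[
\E\Rbar=O\Big(\sqrt{m\log N}+\Big(1+\frac{\Gamma_N(X)}T\Big)\log m\log N\Big).
\]
Conversely, if $\diam X\ge1$ and $C=[0,1]$, then every algorithm has $\E\Rbar=\Omega(\sqrt m+\Gamma_N(X)/T)$ on some losses that are smoothed in some $\phi:C\to X$. Both implied constants are universal.
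\end{Thm}

So the total price of not knowing the geometry is about $\Gamma_N(X)$. It depends only on the overall number of rounds, although the comparator changes with every task.

\subsection{Instantiation for the cube}

For $\kappa$-smoothed losses we will see that $\Gamma_N\le(2\kappa N)^{d/(d+1)}$. The lower bound in Theorem~\ref{thm:metric} uses a discontinuous map, so one might hope that a true reparametrization is easier. It is not.

\begin{Thm}\label{thm:cube}
On $\kappa$-smoothed losses Algorithm~\ref{alg} has $\E\Rbar=\tilde O(\sqrt m+m(mT)^{-1/(d+1)})$. For $C=[0,1]^d$, every algorithm has $\E\Rbar=\Omega(\sqrt m+m(mT)^{-1/(d+1)})$ on some $\{0,1\}$-valued losses that are $1$-smoothed in a homeomorphism of $C$.
\end{Thm}

As an example, consider tuning one real parameter with right-continuous piecewise-constant losses, as for the greedy heuristics of \cite{gr} under suitable tie-breaking. Suppose that, given the past, the expected number of jumps in any interval is at most its measure under an unknown $\nu$ of total mass $\kappa$. The measure may be singular or have atoms. The losses are then $\kappa$-smoothed in $\phi(\rho)=\nu((-\infty,\rho])/\kappa$. Up to logarithmic factors the regret is $\sqrt m+\sqrt{\kappa m/T}$, so $\kappa$ tasks make up for not knowing $\nu$.

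\subsection{Limits of learning the initialization}

Learning an initialization was nearly optimal for dispersed tasks. For smoothed losses it has a different rate.

\begin{Thm}\label{thm:sep}
On $\kappa$-smoothed losses the past-optima forecaster with $\lambda=1/\sqrt m$ has $\E\Rbar=\tilde O(\sqrt m+mT^{-1/d})$. For $C=[0,1]^d$, every initialization-based meta-learner has $\E\Rbar=\Omega(\sqrt m+mT^{-1/d})$ on some losses that are $1$-smoothed in a homeomorphism of $C$.
\end{Thm}

For $T$ of order $m^{(d-1)/2}$, such learners suffer $\Omega(m^{1/2+1/(2d)})$, while Algorithm~\ref{alg} suffers $\tilde O(\sqrt m)$. The reason is that a forecaster with bounded step-size cannot reach a region that its initialization has all but missed.

\section{Conclusion}

The coordinates in which losses are dispersed can be meta-learned, and we have determined the cost of doing so for both dispersed tasks and smoothed losses. Shared geometry is thus a second source of transfer between tasks, besides shared optima. It remains open to close the logarithmic gaps for smoothed losses, to attain Theorem~\ref{thm:upper} efficiently when $\beta\ge1/2$, and to handle partial feedback.

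\appendix
\section{Proofs of the upper bounds}

\subsection{Proof of Lemma~\ref{lem:count}}

Write $B_t=\B(x_t,r)$. We may assume $w(B_t)>0$ for all $t$. Let $f_t=\mathbf 1_{B_t}/w(B_t)$ and $S_t=\sum_{s\le t}f_s$. The integral $\int_{B_t}f_s\,dw$ is at most $1$, and it vanishes unless $\|x_s-x_t\|\le2r$. By Jensen's inequality for the probability measure $f_t\,dw$,
\[
\int f_t\log S_t\,dw\le\log\int f_tS_t\,dw\le\log\frac{n_t+1}{w(B_t)}.
\]
Since the logarithm is increasing, we have pointwise $\sum_tf_t\log S_t\ge\int_0^{S_T}\log u\,du=S_T\log S_T-S_T$. The last expression is convex in $S_T$, and $\int S_T\,dw=T$. Therefore
\[
\sum_{t=1}^T\log\frac{n_t+1}{w(B_t)}\ge T\log T-T\ge\log T!-\log(eT),
\]
which rearranges to the claim.\qed

\subsection{Proof of Theorem~\ref{thm:init}}

Define $n_t$ as in Lemma~\ref{lem:count} with $x_t=\phi(\rho_t^\ast)$. If $n_t\ge1$, the initialization of task $t$ puts mass at least $n_t/(t-1)$ on points whose total loss is within $\omega_t(2r)$ of the optimum. By \eqref{eq:hedge}, the regret on this task is at most $\frac{\lambda m}8+\frac1\lambda\log\frac{t-1}{n_t}+\omega_t(2r)$.

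Partition the cube into at most $r^{-d}$ cells of diameter at most $2r$. If $x_t$ is the $j$-th point to land in its cell, then $n_t\ge j-1$. Thus at most $r^{-d}$ tasks have $n_t=0$, and
\begin{equation}\label{eq:path}
\Rbar\le\frac{\lambda m}8+\frac H\lambda+\frac1T\sum_{t=1}^T\omega_t(2r)+\frac m{r^dT},\qquad H=\frac1T\max\Big\{1,\sum_{t:n_t\ge1}\log\frac{t-1}{n_t}\Big\}.
\end{equation}
For the same reason, each cell contributes at most $\log2+\log T$ to $\sum_{t:n_t\ge1}\log\frac{n_t+1}{n_t}$. The terms on the left of Lemma~\ref{lem:count} are nonnegative, so
\[
H\le V_\phi(r)^2+\frac{\log(eT)+r^{-d}\log(2T)}T\le V_\phi(r)^2+\delta.
\]
Taking expectations in \eqref{eq:path} proves the first bound.

Since $H\in[1/T,T]$, the grid contains a step-size within a factor of two of $\sqrt{8H/m}$. For this step-size, $\lambda m/8+H/\lambda\le\frac54\sqrt{mH/2}\le(V_\phi(r)+\sqrt\delta)\sqrt m$. The grid has at most $T$ elements, so aggregation adds at most $\frac1T\sqrt{(N/2)\log T}\le\sqrt{m\delta}$ to $\Rbar$. These bounds hold for every realization of the losses, and taking expectations proves the second claim.\qed

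\subsection{Proof of Theorem~\ref{thm:upper}}

Let $h$ be the largest integer with $4^h\le\min\{m^\beta,T^{1/(d+1)}\}$. Form the tree of depth $h$ whose nodes at depth $j$ partition $[0,1]^d$ into cubes of side $4^{-j}$. It has $n=4^{hd}\le T^{d/(d+1)}$ leaves. Put $\theta_j=2^j/\sqrt m$, so that $\theta_j\le\frac12$ for $j<h$.

A \emph{guess} is a map $\tau$ from the leaves to $\{1,\dots,T\}$. It defines a strategy for task $t$ as follows. A leaf $B$ is active if $\tau(B)<t$. In that case it has anchor $s_B=\rho^\ast_{\tau(B)}$ and plays this point. An internal node $B$ at depth $j$ is active if it has an active leaf below it. It takes the anchor of the first such leaf as $s_B$, and plays $\Mix(A,s_B,\theta_j)$, where $A$ consists of the strategies of its active children. The guess follows the root, or plays an arbitrary point if the root is inactive. None of this uses $\phi$.

Our algorithm aggregates the $T^n$ guesses over all $N$ rounds. Its task-averaged regret exceeds that of the best guess in hindsight by at most
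\[
\sqrt{\frac{mn\log T}{2T}}\le\sqrt{\frac m2\,T^{-1/(d+1)}\log T}\le\sqrt{\frac{m(d+1)}{2e}}\le d\sqrt m.
\]
Consider the guess in which $\tau(B)$ is the first $t$ with $\phi(\rho_t^\ast)\in B$, or $T$ if there is none. Every active node then satisfies $\phi(s_B)\in B$. On all but at most $n$ tasks, the leaf containing $\phi(\rho_t^\ast)$ is active. On such a task, apply Lemma~\ref{lem:mix} along the path from the root to that leaf. The loss of the root is at most its penalized loss, the leaf incurs no penalty, and each node has at most $4^d$ children. So the regret on the task is at most
\[
\omega_t(4^{-h})+\sum_{j<h}\Big(2\theta_j\,\omega_t(4^{-j})+\frac{6d}{\theta_j}\Big).
\]
This quantity is nonnegative, and its expectation is at most $\kappa4^{-h}m+(4\kappa+12d)\sqrt m$. The remaining tasks add at most $mn/T\le mT^{-1/(d+1)}$ to $\Rbar$. Finally, $4^{-h}\le4(m^{-\beta}+T^{-1/(d+1)})$.\qed

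\subsection{Upper bounds in Theorems~\ref{thm:metric}, \ref{thm:cube}, and~\ref{thm:sep}}

We first show that a sequence of points cannot often be far from all of its predecessors.

\begin{Lem}\label{lem:pigeon}
Suppose the losses are smoothed in $\phi:C\to X$. There is a random variable $Z\ge0$ with $\E Z=O(\log N)$ such that, for all $K\le N$, all intervals $J_1,\dots,J_K$ of a common length $l$, and all $z_0,\dots,z_K\in C$,
\[
\sum_{j=1}^K\min_{j'<j}\Delta_{J_j}(z_j,z_{j'})\le2l\sum_{k=1}^K\epsilon_k+KZ.
\]
\end{Lem}
\begin{proof}
For each $k\le N$ fix a partition $\mathcal P_k$ of $C$ into at most $k$ cells, on each of which the conditional expected oscillation of every loss is at most $\epsilon_k+1/N$. If $\epsilon_k=1$ the trivial partition works. Otherwise we pull back a Borel partition of $X$ into sets of diameter at most $\epsilon_k+1/N$.

For a cell $S\in\mathcal P_k$ and an interval $J$, let $Y=\sum_{i\in J}\osc(\ell_i,S)-2\epsilon_k|J|$. Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives $\E e^Y\le e^2$. Let $Z$ be the maximum of $0$ and these at most $N^4$ variables. Then $\E Z\le\log(1+e^2N^4)$.

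Fix $k\le K$. Because $z_0$ occupies a cell of $\mathcal P_k$, at most $k-1$ of the points $z_1,\dots,z_K$ are the first in their cell. Every other point contributes at most $2l\epsilon_k+Z$ to the sum. So the $k$-th largest term is at most $2l\epsilon_k+Z$, and we sum over $k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:metric}]
Every pool has at most $N$ points. Fix $b$ and a task $t$. For a block $J\subset I_t$ with $|J|\ge b$, let $\theta_J=b/|J|$ and choose $s_J\in P_J$ with $\Delta_J(\rho_t^\ast,s_J)\le e(J)$. Define
\[
G(J)=F_J(A_b(J,s_J);s_J,\theta_J)-\sum_{i\in J}\ell_i(\rho_t^\ast).
\]
If $|J|=b$, then $G(J)\le e(J)=\theta_Je(J)$. Otherwise the two halves $J'$ of $J$ satisfy $\theta_{J'}=2\theta_J$ and $\sum_{J'}\Delta_{J'}(s_J,s_{J'})\le e(J)+\sum_{J'}e(J')$. Applying Lemma~\ref{lem:mix} on each half gives
\[
G(J)\le2\theta_Je(J)+\frac{8|J|\log N}b+\sum_{J'}\big(G(J')+\theta_{J'}e(J')\big).
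\]
When we unroll this recursion, each $e(J)$ has coefficient at most $3\theta_J$. The regret of $A_b(I_t,s_{I_t})$ is at most $G(I_t)$, and the last line of Algorithm~\ref{alg} aggregates at most $N^2$ strategies. Let $E_l$ be the sum of $e(J)$ over all blocks of length $l$ in all tasks. Then
\[
\Rbar\le\sqrt{m\log N}+\frac{8m}b\log_2m\,\log N+\frac{3b}T\sum_{l=b,2b,4b,\dots,m}\frac{E_l}l.
\]
Apply Lemma~\ref{lem:pigeon} to the initial point and the points $z_J$ for blocks of length $l$. This gives $E_l\le4l\sum_{k\le N/l}\epsilon_k+2NZ/l$. With $K=N/b$ we obtain
\[
\E\Rbar\le\sqrt{m\log N}+O\Big(\frac{\log m}T\Big)\Big(K\log N+\frac NK\sum_{k=1}^K\epsilon_k\Big).
\]
Write $\Gamma=\Gamma_N(X)\le N$. By definition $N\epsilon_k\le\Gamma+\Gamma^2/k$ for every $k$, so $\frac NK\sum_{k\le K}\epsilon_k\le\Gamma+\Gamma^2\log(eK)/K$. As $b$ varies, $K$ takes the values $T,2T,4T,\dots,N$. The smallest of these with $K\ge\Gamma$ satisfies $K\le T+2\Gamma$ and yields the bound.
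\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cube}]
Here $\epsilon_k\le\kappa/\lfloor k^{1/d}\rfloor\le2\kappa k^{-1/d}$. Let $k_0=(2\kappa N)^{d/(d+1)}$. For $k\ge k_0$ we have $N\epsilon_k\le k_0$, and for $k\le k_0$ we have $Nk\epsilon_k\le k_0^2$. Hence $\Gamma_N\le k_0$, and Theorem~\ref{thm:metric} applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sep}]
The first task has regret at most $m$. By \eqref{eq:hedge}, task $t\ge2$ has regret at most $\sqrt m\log(eT)+\min_{s<t}\Delta_{I_t}(\rho_t^\ast,\rho_s^\ast)$. By Lemma~\ref{lem:pigeon}, these minima sum to at most
\[
4\kappa m\sum_{k<T}k^{-1/d}+TZ\le4\kappa mT^{1-1/d}\log(eT)+TZ.
\]
Divide by $T$ and take expectations.
\end{proof}

\section{Proofs of the lower bounds}

We may choose $\phi$ at random, provided the required regularity holds conditionally on that choice, because some realization then forces at least the average regret. To prove a bound with several terms it suffices to force each term separately.

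\subsection{Two constructions}

Cubes in this section are closed and axis-parallel. The first lemma turns any nested sequence of cubes into an evenly spaced one.

\begin{Lem}\label{lem:straight}
Let $Q_j=\B(c_j,r_j)$, $0\le j\le k$, have positive radii, with each cube in the interior of the previous one. There is a homeomorphism of $Q_0$ that fixes its boundary pointwise and maps each $Q_j$ onto $\B(c_0,r_0(1-\frac j{k+1}))$.
\end{Lem}
\begin{proof}
Set $c_{k+1}=c_k$ and $r_{k+1}=0$, and interpolate linearly to get $c(s),r(s)$ for $s\in[0,k+1]$. Strict nesting means $\|c_j-c_{j-1}\|<r_{j-1}-r_j$. So for $x\in Q_0$ the continuous function $s\mapsto\|x-c(s)\|-r(s)$ is strictly increasing. It is nonpositive at $0$ and nonnegative at $k+1$, and hence has exactly one zero. It follows that
\[
c_0+r_0\big(1-\tfrac s{k+1}\big)u\ \longmapsto\ c(s)+r(s)u,\qquad\|u\|=1,
\]
is a continuous bijection of the compact set $Q_0$. Its inverse is the required map.
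\end{proof}

The second construction is a noisy binary search over $n$ rounds, with parameters $1\le K\le n$ and $\alpha\in(0,1]$. Draw $\sigma\in\{\pm1\}^K$ uniformly. Let $g_1,\dots,g_K:C\to[-1,1]$ be such that $g_j$ is determined by $\sigma_1,\dots,\sigma_{j-1}$, and some point $\rho_\sigma$ has $g_j(\rho_\sigma)=\sigma_j$ for all $j$. Use $K$ epochs of length $l=\lfloor n/K\rfloor$, followed by zero losses, and put $\gamma=\frac18\min\{1,(\alpha l)^{-1/2}\}$.

Given $\sigma$, the rounds are independent. In epoch $j$ the loss is zero with probability $1-\alpha$. Otherwise it is $\mathbf 1\{\xi g_j(\rho)<U\}$, where $U$ is uniform on $[-1,1]$ and $\xi$ is an independent sign with mean $2\gamma\sigma_j$.

\begin{Lem}\label{lem:search}
Given $\sigma$, a loss in epoch $j$ has expected oscillation $\frac\alpha2\osc(g_j,S)$ on any set $S$. Every algorithm has expected regret at least $\frac1{32}\min\{\alpha n,\sqrt{\alpha nK}\}$ against $\rho_\sigma$. The regret bound also holds if each indicator is replaced by its mean over $U$.
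\end{Lem}
\begin{proof}
The first claim holds because $U$ has density $\frac12$. In epoch $j$, the expected loss of a point $\rho$ exceeds that of $\rho_\sigma$ by $\alpha\gamma(1-\sigma_jg_j(\rho))$. Reveal to the learner $\sigma_1,\dots,\sigma_{j-1}$, which past rounds had an indicator loss, and the values of $\xi$ and $U$ in those rounds. The relative entropy between the laws of its observations under $\sigma_j=1$ and $\sigma_j=-1$ is at most
\[
\alpha l\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{32}3\alpha l\gamma^2\le\frac16.
\]
By Pinsker's inequality their total variation distance is less than $\frac12$, so the learner's action $\rho$ satisfies $\E[\sigma_jg_j(\rho)]\le\frac12$. The expected regret is therefore at least $Kl\alpha\gamma/2=\frac K{16}\min\{\alpha l,\sqrt{\alpha l}\}$. Now use $l\ge n/(2K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For the term $\sqrt m$, let $\phi$ be the identity. In each task run an independent copy of the averaged version of Lemma~\ref{lem:search}, with $n=m$, $K=\alpha=1$, and $g_1(\rho)=2\rho_{[1]}-1$, where $\rho_{[1]}$ is the first coordinate. The losses are $1$-Lipschitz, and the regret is at least $\sqrt m/32$.

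For the other terms we use a \emph{random chain} of length $k$ in a cube $Q_0$. Given $Q_{j-1}$, fix two disjoint cubes in its interior and let $Q_j$ be one of them, chosen uniformly. The associated losses are $1-\mathbf 1_{Q_j}$ for $j=1,\dots,k$. A learner with no prior information about the chain has expected loss at least $k/2$, while the points of $Q_k$ have loss zero.

For the term $m^{1-\beta}$, again let $\phi$ be the identity. Each task uses a new chain of length $k=\lfloor m^{1-\beta}\rfloor$, followed by zero losses. Then $\omega_t(\epsilon)\le k\le\epsilon m$ for $\epsilon\ge m^{-\beta}$, and the regret is at least $m^{1-\beta}/4$.

For the last term, let $M=\lceil T^{1/(d+1)}\rceil$ and $p=1/(5M)$. Divide $C$ into $M^d$ equal cubes, called slots. Before the game, draw an independent chain of length $m$ in each slot. The maps given by Lemma~\ref{lem:straight} fix the boundaries of the slots, so together they form a homeomorphism $\phi$ of $C$. Each task is independently active with probability $p$. An active task presents the chain of a uniformly random slot, and an inactive task has zero losses.

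Given the chains, the tasks are i.i.d. The map $\phi$ sends each chain to concentric cubes whose radii are spaced $1/(2M(m+1))$ apart. For $\epsilon\ge m^{-\beta}\ge1/m$, two points whose images are within $\epsilon$ are therefore separated by at most $1+2M(m+1)\epsilon\le5M\epsilon m$ cubes of any chain. Hence $\E\,\omega_t(\epsilon)\le5pM\epsilon m=\epsilon m$.

With probability at least $p(1-pT/M^d)\ge4p/5$, task $t$ is active and its slot has not been used before. On this event its chain is independent of the past, and the expected regret is at least $m/2$. The regret on every task is nonnegative, since the optimum has loss zero. Thus
\[
\E\Rbar\ge\frac{2pm}5=\frac{2m}{25M}\ge\frac m{25}\,T^{-1/(d+1)},
\]
which completes the proof.\qed

\subsection{Lower bound in Theorem~\ref{thm:metric}}

Let $k\le N$ attain $\Gamma_N(X)$ and set $\alpha=\epsilon_k/3>0$. Then $X$ contains $k+1$ points at pairwise distance at least $\alpha$. Otherwise a maximal such set would give a cover by at most $k$ sets of diameter at most $2\alpha<\epsilon_k$.

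Apply Lemma~\ref{lem:search} with $n=N$ and $K=k$. Starting from $[0,1]$, let $g_j$ equal $-1$ to the left of the midpoint of the current interval and $1$ elsewhere. Keep the right half if $\sigma_j=1$ and the left half otherwise, and take $\rho_\sigma$ in the interior of the last interval. The $k$ midpoints cut $[0,1]$ into $k+1$ intervals, and we let $\phi$ send these to the $k+1$ separated points.

If $\diam B<\alpha$, every loss is constant on $\phi^{-1}(B)$. Otherwise its expected oscillation there is at most $\alpha\le\diam B$. So the losses are smoothed in $\phi$. Each $\rho_t^\ast$ does at least as well on its task as $\rho_\sigma$, which gives $T\,\E\Rbar\ge\Gamma_N(X)/96$.

For the term $\sqrt m$, use this construction independently in each task with $n=m$, $K=1$, and $\alpha=\epsilon_1/3=1/3$. The map $\phi$ is the same for all tasks because $g_1$ is fixed.\qed

\subsection{Lower bound in Theorem~\ref{thm:cube}}

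The term $\sqrt m$ follows as in Theorem~\ref{thm:lower}, now using indicator losses. For the other term we run the binary search along a long tube folded into the cube. Let $K=\lfloor N^{d/(d+1)}\rfloor$ and $M=\lceil3N^{1/(d+1)}\rceil$, so that $M^d\ge2K+1$.

{\it The tube.} Suppose $d\ge2$. Divide $C$ into $M^d$ equal cubes and list them in snake order, so that consecutive cubes share a facet and the first and last touch the boundary of $C$. This gives each cube distinct entry and exit facets, where the first entry and last exit are chosen on the boundary of $C$. Join the centers of the two facets by a segment if they are opposite. If they are adjacent, use the quarter circle of radius $1/(2M)$ orthogonal to both.

The Euclidean normal discs of radius $1/(4M)$ along this arc sweep out a cylinder or a quarter of a solid torus. This piece lies in the small cube and meets its boundary only in the two end discs. The pieces therefore join into a tube with continuous coordinates $(z,y)$, where $z\in[0,M^d]$ advances uniformly by one along each arc and $y$ lies in the unit Euclidean ball of $\mathbb R^{d-1}$. The boundary of the tube relative to $C$ is $\{|y|=1\}$. The pieces have only two shapes up to similarity, so $z$ and $|y|$ are $O(M)$-Lipschitz on each. For $d=1$ the tube is all of $C$, with $z=M\rho$ and $y=0$.

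{\it The search.} Let $S_0=[0,M^d]$ and let $W_j$ be the closed middle third of $S_{j-1}$. Let $S_j$ be the closed right third of $S_{j-1}$ if $\sigma_j=1$, and the left third otherwise. Let $h_j$ equal $-1$ to the left of $W_j$, equal $1$ to its right, and interpolate linearly on $W_j$. Define $g_j=(1-2|y|)_+\,h_j(z)$ on the tube and $g_j=0$ elsewhere. Any point with $y=0$ and $z\in S_K$ serves as $\rho_\sigma$.

{\it The coordinates.} The intervals $W_1,\dots,W_K$ are disjoint and lie in the interior of $S_0$. So some increasing homeomorphism $\psi$ of $S_0$ maps them affinely, in left-to-right order, onto $[1,2],[3,4],\dots,[2K-1,2K]$. With $\chi=\min\{1,2-2|y|\}$, define
\[
\phi(z,y)=\big((1-\chi)z+\chi\psi(z),\,y\big)
\]
on the tube, and let $\phi$ be the identity elsewhere. For each $y$ the first component is an increasing bijection of $S_0$, and it is the identity when $|y|=1$. Hence $\phi$ is a homeomorphism of $C$.

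Since $\chi=1$ wherever $|y|\le\frac12$, on the tube we have $g_j\circ\phi^{-1}=(1-2|y|)_+\,h_j(\psi^{-1}(z))$, and $h_j\circ\psi^{-1}$ is $2$-Lipschitz. So for a constant $c_d\ge1$, the continuous function $g_j\circ\phi^{-1}$ is $c_dM$-Lipschitz on each piece of the tube and on the closure of its complement. These finitely many closed sets cover the convex set $C$, so the function is $c_dM$-Lipschitz on $C$.

Apply Lemma~\ref{lem:search} with $n=N$ and $\alpha=1/(c_dM)$. The losses are then $1$-smoothed in $\phi$. Both $\alpha N$ and $K$ are $\Omega(N^{d/(d+1)})$, and hence so is $T\,\E\Rbar$.\qed

\subsection{Lower bound in Theorem~\ref{thm:sep}}

The term $\sqrt m$ follows from Theorem~\ref{thm:cube}. Let $M=\lceil T^{1/d}\rceil$ and give each task its own slot of side $1/M$, with center $c_t$. Fix $\lceil4e^m\rceil$ disjoint cubes in the interior of this slot, and let $Q^t$ be one of them, chosen uniformly and independently across tasks. Lemma~\ref{lem:straight} with $k=1$ gives a homeomorphism $\phi$ of $C$ that maps each $Q^t$ onto $\B(c_t,1/(4M))$. In every round of task $t$ use the loss
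\[
\ell(\rho)=1-\Big(\frac1{4M}-\|\phi(\rho)-c_t\|\Big)_+.
\]
It is $1$-Lipschitz in the coordinates $\phi$, so the losses are $1$-smoothed. It equals $1$ outside $Q^t$, and its minimum is $1-1/(4M)$.

Earlier tasks are independent of $Q^t$, so $\E\,w_t(Q^t)\le e^{-m}/4$. Since $\lambda_t\le1$, the forecaster's mass on $Q^t$ never exceeds $e^mw_t(Q^t)$. In each round it thus plays outside $Q^t$ with probability at least $3/4$, and $\E\Rbar\ge3m/(16M)\ge\frac3{32}mT^{-1/d}$.\qed

\end{document}
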